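# ON CANTELLI'S PROBLEM AND THE LEAST FAVOURABLE COIN IN AN INEQUALITY OF KOLMOGOROV

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** For iid random variables with values in $[0,1]$ and mean $p$, we maximize the probability that some sample mean from the $n$th onwards is at least $p+\varepsilon$. For even $n$, the maximum is attained by the coin with $p=1/2-\varepsilon$ and equals a sum of two binomial tails. This holds among the laws with $p\le 1/2-\varepsilon$ for all $\varepsilon<1/2$. It holds among all laws when $\gamma<9/32$ is fixed, $\varepsilon$ is small and $\varepsilon^{-2}/10\le n\le\gamma\varepsilon^{-3}$, and the constant $9/32$ is sharp. The best possible sample size in the one-sided strong law is thus found to within one observation, for small $\varepsilon$ and error probabilities between $e^{-1/(2\varepsilon)}$ and $1/2$. In Cantelli's two-sided problem, with a fixed error probability, it is found up to $o(1/\varepsilon)$. To that order the coins $p=1/2\pm\varepsilon$ are least favourable and the fair coin is not.

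*Key words and phrases:* Cantelli's problem; overshoot; probability inequalities; strong law of large numbers.

*AMS (2020) Subject Classification:* Primary 60E15, 60F15, 60G50.

## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent and identically distributed (iid) random variables (rvs) with values in $[0,1]$, law $\mu$ and mean $p$. We call $\mu$ a *coin* if it is a Bernoulli law. Writing $\bar X_k$ for the mean of the first $k$ terms, put

$$G_n=P\Big\{\sup_{k\ge n}(\bar X_k-p)\ge\varepsilon\Big\},\qquad H_n=P\Big\{\sup_{k\ge n}|\bar X_k-p|\ge\varepsilon\Big\}.$$

Kolmogorov (1963) gave the bound $H_n\le2\exp[-2n\varepsilon^2(1-\varepsilon)]$ for coins. Its exponent was improved by Banjevic (1984), Young, Seaman and Marco (1987) and Young, Turner and Seaman (1988). Chandra and Ghosal (1997) proved that $G_n\le\exp(-2n\varepsilon^2)$ for all laws on $[0,1]$, even without identical distribution.

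Behind these bounds lies a problem of Cantelli (see Uspensky (1937, pp. 101–103)): find the least integer $N=N(\varepsilon,\eta)$ such that $H_N<\eta$ whatever the law. Chandra and Ghosal (1997, Remark 2.2) record it as open for coins. Let $N^+(\varepsilon,\eta)$ be the corresponding integer for $G_n$.

The Brownian limit as $\varepsilon\to0$ is due to Robbins, Siegmund and Wendel (1968) and Müller (1968); see also Hjort and Fenstad (1992). It gives the leading term of $N$. Siegmund (1975) found the asymptotics of $G_n$ for a fixed law and fixed $\varepsilon$. Siegmund (1979) and Keener (2013) corrected Brownian approximations for the overshoot. For a single sample mean, Bentkus (2004) bounded the tail by a constant multiple of a binomial tail, and the extremal laws are already intricate for $n=2$ (Meester (2008)). None of these results identifies the worst law for $G_n$ or $H_n$.

In this paper we identify it for $G_n$ over a wide range. For even $n$ and $0<\delta<1$, let $B$ be binomial with parameters $n$ and $(1-\delta)/2$, and put

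$$\beta_n(\delta)=P\{B\ge n/2\}+P\{B>n/2\}=\frac{\int_\delta^1(1-t^2)^{n/2-1}dt}{\int_0^1(1-t^2)^{n/2-1}dt}.\tag{1.1}$$

We show that, for even $n$,

$$\max_\mu G_n=\beta_n(2\varepsilon),\tag{1.2}$$

the maximum being attained by the coin $p=1/2-\varepsilon$. This holds for every $\varepsilon<1/2$ if $\mu$ is restricted by $p\le1/2-\varepsilon$ (Theorem 2.1). It holds with no restriction on $\mu$ if $\varepsilon$ is small, $n\varepsilon^2\ge1/10$ and $n\varepsilon^3\le\gamma<9/32$; beyond $9/32$ it fails (Theorem 2.2). In the corresponding range, $N^+$ is determined to within one observation (Corollary 2.1). For fixed $\eta$, Theorem 3.1 gives $N(\varepsilon,\eta)$ up to $o(1/\varepsilon)$. Section 4 adds a cruder bound with explicit constants.

The proofs write $G_n$ as the error of a statistical test minus an overshoot term. A coin slightly nearer to the fair one can have a larger testing error. The coin $1/2-\varepsilon$ wins because its random walk never overshoots the upper boundary.

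## 2. MAIN RESULTS

Throughout, $0<\varepsilon<1/2$, $\delta=2\varepsilon$, $\bar\Phi$ is the standard normal tail, and $c,C$ denote positive constants. Put

$$h=2p-1+\delta,\quad Z_i=2X_i-1-h,\quad S_k=\sum_{i\le k}Z_i,\quad\tau=\inf\{k\ge n:S_k\ge0\}.$$

Then $EZ=-\delta$, $-(1+h)\le Z\le1-h$ and $G_n=P\{\tau<\infty\}$. If $P\{Z>0\}=0$, Markov's inequality gives

$$G_n\le(1-\varepsilon)^n,\qquad\text{and}\quad G_n\le(1-\delta)^n\ \text{ if }h\le0.\tag{2.1}$$

Otherwise $|h|<1$, and there is a unique $\theta>0$ with $Ee^{\theta Z}=1$. Let $Q$ make the observations iid with density $e^{\theta Z}$ relative to $\mu$. Under $Q$ the walk has positive drift, so Wald's likelihood ratio identity gives

$$G_n=A_n-E_Q\big[1-e^{-\theta S_\tau};S_n<0\big],\tag{2.2}$$

where

$$A_n=P\{S_n\ge0\}+Q\{S_n<0\}=E\min(1,e^{\theta S_n}).$$

Thus $A_n$ is the least sum of error probabilities in testing $P$ against $Q$ from $n$ observations.

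For $0<y_-<y_+\le1$, define

$$\Lambda_n(y_-,y_+)=\int_{y_-}^{y_+}(1-y)^{n/2}\,\frac{\sqrt{y_-y_+}}{\pi y\sqrt{(y-y_-)(y_+-y)}}\,dy.\tag{2.3}$$

The second factor of the integrand is a probability density with mean $\sqrt{y_-y_+}$.

**LEMMA 2.1.** *Let $n$ be even, and let $\phi$ be a $[0,1]$-valued function with $u=E\phi(X)<v=E_Q\phi(X)$. Put*
$$y_\pm=1-\big(\sqrt{uv}\mp\sqrt{(1-u)(1-v)}\big)^2.$$
*Then $y_-y_+=(v-u)^2$ and*
$$A_n\le\Lambda_n(y_-,y_+)\le\beta_n(v-u).$$
*Moreover, $\Lambda_n(t^2,1)=\beta_n(t)$ for $0<t<1$.*

*Proof.* Replace each $X_i$ by a toss with success probability $\phi(X_i)$. This cannot decrease the testing error, so we may work with two coins $u$ and $v$. Write $\bar u=1-u$ and $\bar v=1-v$.

If $\mathcal C$ is a standard Cauchy rv, then $\min(1,e^x)=Ee^{x(1+i\mathcal C)/2}$. The testing error for the two coins is therefore $E\varphi(\mathcal C)^n$, where

$$\varphi(t)=\sqrt{uv}\,(v/u)^{it/2}+\sqrt{\bar u\bar v}\,(\bar v/\bar u)^{it/2}.$$

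Put $s=u\bar v+v\bar u$ and $r=2\sqrt{uv\bar u\bar v}$, so that $y_\pm=s\pm r$ and $s^2-r^2=(v-u)^2$. We have

$$1-|\varphi(\mathcal C)|^2=s-r\cos\omega,\qquad\omega=\tfrac12\,\mathcal C\log\frac{v\bar u}{u\bar v}.$$

Modulo $2\pi$, the density of $\omega$ is the Poisson kernel $(v-u)/[2\pi(s-r\cos\omega)]$. The substitution $y=s-r\cos\omega$ shows that $E|\varphi(\mathcal C)|^n=\Lambda_n(y_-,y_+)$. This proves the first inequality.

If $u=(1-t)/2$ and $v=(1+t)/2$, then $\varphi$ is real, $(y_-,y_+)=(t^2,1)$, and the testing error is $\beta_n(t)$. This proves the last assertion.

Finally, let $t=v-u$. Since $(1-y_-)(1-y_+)\ge0$, we have $y_-+y_+\le1+t^2$. Hence

$$(y-y_-)(y_+-y)\le(y-t^2)(1-y),\qquad y\ge0.$$

So the density in (2.3) is at least the density for the pair $(t^2,1)$ on $(y_-,y_+)$, and it vanishes elsewhere. Both densities have mean $t$. Subtract from the convex function $(1-y)^{n/2}$ its secant through $y_\pm$, and integrate against their difference. The second inequality follows. **Q.E.D.**

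Lower bounds for the variation distance of products, up to a constant factor, are given by Kontorovich (2024). For the related problem of minimally concentrated binomial laws, see Mattner (2003).

Next, let $d=E(e^{\theta Z}-1)_+=E(e^{\theta Z}-1)_-$. Let $E_\pm$ denote expectation with respect to the probability measures $d^{-1}(e^{\theta Z}-1)_\pm\,d\mu$. The even function $q(x)=(x/2)\coth(\theta x/2)$ satisfies $0\le q'(x)\le\theta x/6$ for $x\ge0$.

**LEMMA 2.2.** (i) *We have $\delta/d\le1+q(1+h)-q(1-h)$, with equality for coins. Hence $d\ge\delta$ if $h\le0$, and $\delta/d\le1+\theta h/3$ if $h>0$.*

(ii) *If $d<\delta$ and $\theta\le1$, then*
$$E_-X+E_+(1-X)\le\theta h,$$
*and $d_0=E_QX-p$ satisfies*
$$0<\delta-d_0\le\delta\theta h(1+\theta)/3.$$

*Proof.* The function $f(x)=x/(1-e^{-\theta x})=q(x)+x/2$ is increasing, and $Z=(e^{\theta Z}-1)f(-Z)$. Taking expectations,

$$\delta/d=E_-f(-Z)-E_+f(-Z)\le f(1+h)-f(h-1).\tag{2.4}$$

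This proves (i).

In (ii), we have $h>0$ and $f'\ge1/6$ on $[-2,2]$. The slack in (2.4) is therefore at least $[E_-X+E_+(1-X)]/3$. As $\delta/d>1$, it is also less than $\theta h/3$. This gives the first assertion.

Further, $d_0=\frac12E[Z(e^{\theta Z}-1)]\le d$, and so

$$0<\delta-d_0=-E[(e^{\theta Z}-1)q(Z)]=d\,[E_-q(Z)-E_+q(Z)].$$

Here $E_-q(Z)\le q(1+h)$ and $E_+q(Z)\ge q(1-h)-(\theta/3)E_+(1-X)$. The second assertion follows. **Q.E.D.**

**THEOREM 2.1.** *Let $0<\varepsilon<1/2$ and let $n$ be even. For every law on $[0,1]$ with mean $p\le1/2-\varepsilon$,*
$$P\Big\{\sup_{k\ge n}(\bar X_k-p)\ge\varepsilon\Big\}\le\beta_n(2\varepsilon).$$
*Equality holds for the coin $p=1/2-\varepsilon$.*

*Proof.* Here $h\le0$. Jensen's inequality in (2.3) gives $\beta_n(\delta)\ge(1-\delta)^{n/2}$, which disposes of the case (2.1). Otherwise apply Lemma 2.1 with $\phi=1\{Z>0\}$, and then Lemma 2.2:

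$$G_n\le A_n\le\beta_n(d)\le\beta_n(\delta).$$

For the coin $1/2-\varepsilon$ we have $Z=\pm1$, and $Q$ is the coin $1/2+\varepsilon$. Also $S_\tau=0$ on $\{S_n<0\}$. Hence $G_n=A_n=\beta_n(\delta)$. **Q.E.D.**

*Remark 2.1.* In particular, among random walks with steps in $[-1,1]$ and a given negative mean, the simple random walk is the most likely to be nonnegative at some time from $n$ onwards, for every even $n$.

When $h>0$, it can happen that $A_n>\beta_n(\delta)$, and the overshoot in (2.2) has to be used. From now on, limits are taken along sequences with $\delta\to0$, along which $n$ and $\mu$ may vary.

We need two facts about $\beta_n$. Differentiating $(1-t^2)^{n/2}/t$ gives

$$\frac{(1-\delta^2)^{n/2}}{\delta}=\int_\delta^1(1-t^2)^{n/2-1}(n-1+t^{-2})\,dt.$$

With (1.1), this yields

$$n\delta\le-(1-\delta^2)\,\frac{\beta_n'(\delta)}{\beta_n(\delta)}\le n\delta+\delta^{-1}.\tag{2.5}$$

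Also, Laplace's approximation in (1.1) gives

$$\beta_n(\delta)\sim2\bar\Phi(\delta\sqrt n)\qquad\text{if }n\to\infty\text{ and }n\delta^4\to0.\tag{2.6}$$

**LEMMA 2.3.** *Suppose that $n\delta^2\ge2/5$ and $\operatorname{Var}Z\to\sigma^2>0$. Then $\theta\sim2\delta/\sigma^2$ and $\log A_n\sim\log[2\bar\Phi(\delta\sqrt n/\sigma)]$. Under $Q(\cdot\mid S_n<0)$, the rv $\delta|S_n|$ is bounded away from $0$ and $\infty$ in probability. Finally,*
$$G_n=A_n\{1-(1+o(1))\,\theta\rho/2\},\qquad\rho=E_Q(S_\tau\mid S_n<0).\tag{2.7}$$

*Proof.* Let $\lambda$ minimize $Ee^{\lambda Z}$, with minimum value $M$. Taylor expansion gives $\theta\sim2\lambda\sim2\delta/\sigma^2$ and $\log M\sim-\delta^2/(2\sigma^2)$. Under the law $P^*$ tilted by $\lambda$, the steps are bounded, have mean zero, and have variance tending to $\sigma^2$. For an interval $I$,

$$P\{S_n\in I\}=M^nE^*[e^{-\lambda S_n};S_n\in I],\qquad Q\{S_n\in I\}=M^nE^*[e^{(\theta-\lambda)S_n};S_n\in I].$$

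Take $I\subset[0,\infty)$ in the first formula and $I\subset(-\infty,0)$ in the second. The integrands then have total variation at most 2. By the Berry–Esseen theorem, the expectations are within $O(n^{-1/2})$ of their normal counterparts.

For the two half-lines, these counterparts are both asymptotic to $e^{x^2/2}\bar\Phi(x)$ with $x=\delta\sqrt n/\sigma$. This is of order $1/(\delta\sqrt n)$, so the errors are negligible. We obtain $Q\{S_n<0\}\sim A_n/2$ and the assertion on $\log A_n$. The intervals $(-c/\delta,0)$ and $(-\infty,-C/\delta)$ give the assertion on $\delta|S_n|$.

Since $0\le S_\tau\le2$ on $\{S_n<0\}$, (2.7) follows from (2.2). **Q.E.D.**

**LEMMA 2.4.** *Suppose that $\mu$ tends to the fair coin, and that for each integer $\ell\ge1$ the number $\psi_\ell=1-Ee^{2\pi i\ell Z}$ satisfies*
$$\delta+E|e^{2\pi i\ell Z}-1|=o(|\psi_\ell|^{1/2}).\tag{2.8}$$
*Start the walk from $-y$, and let $R$ be its first nonnegative value. For each $c>0$, the $Q$-law of the fractional part of $R$ tends to the uniform law, uniformly in $y\ge c/\delta$.*

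*Proof.* Fix $\ell$, write $\psi=\psi_\ell$, and put $F(w)=E_Qe^{(2\pi i\ell+w)Z}$. We have $\psi\to0$, $\theta\sim2\delta$ and $E_QZ\sim\delta$. By (2.8),

$$F(0)=1-\psi+o(|\psi|),\qquad F'(0)=o(|\psi|^{1/2}),$$

and $F''(w)\to1$ when $w\to0$. Hence $[F(\zeta\sqrt{2\psi})-1]/\psi\to\zeta^2-1$ locally uniformly in $\zeta$.

By Rouché's theorem, $F(w)=1$ for some $w\sim\sqrt{2\psi}$, the principal root. As $\operatorname{Re}\psi\ge0$, eventually $\operatorname{Re}w\ge|w|/2$. Thus $\operatorname{Re}w/\delta\to\infty$.

The corresponding exponential martingale is bounded up to the passage time, so

$$E_Qe^{(2\pi i\ell+w)R}=e^{-(2\pi i\ell+w)y}\to0.$$

Since $R\le2$ and $w\to0$, we get $E_Qe^{2\pi i\ell R}\to0$. Weyl's criterion completes the proof. **Q.E.D.**

**THEOREM 2.2.** (a) *For each $\gamma<9/32$ there is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, $n$ is even and $\varepsilon^{-2}/10\le n\le\gamma\varepsilon^{-3}$, then*
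$$\max_\mu P\Big\{\sup_{k\ge n}(\bar X_k-p)\ge\varepsilon\Big\}=\beta_n(2\varepsilon).$$
*The maximum is over all laws on $[0,1]$, and the coin $p=1/2-\varepsilon$ attains it.*

(b) *If $\varepsilon\to0$, $n$ is even and $n\varepsilon^3\to\gamma\in(9/32,\infty)$, then the coin $p=1/2-\varepsilon/3$ eventually has $G_n>\beta_n(2\varepsilon)$.*

*Proof.* (a) Suppose that $G_n>\beta_n(\delta)$ along a sequence with $\delta\to0$, $n\delta^2\ge2/5$ and $n\delta^3\le8\gamma<9/4$. We pass to subsequences freely. By (2.6), $\log\beta_n(\delta)\ge-Cn\delta^2$, which excludes the case (2.1). Lemmas 2.1 and 2.2 then force $d<\delta$ and $h>0$.

*Step 1: the law tends to the fair coin.* We have

$$A_n\le(Ee^{\theta Z/2})^n=\big[1-\tfrac12E(e^{\theta Z/2}-1)^2\big]^n.$$

Hence $E(e^{\theta Z/2}-1)^2=O(\delta^2)$. For all real $x$,
$$e^x-1-x\le C(1+|x|)(e^{x/2}-1)^2.$$
Taking $x=\theta Z$ and expectations gives $\theta\delta\le C(1+\theta)\delta^2$, so $\theta=O(\delta)$.

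Expanding $Ee^{\theta Z}=1$ now gives $EZ^2\sim2\delta/\theta$. We may therefore assume that $\operatorname{Var}Z\to\sigma^2\in(0,1]$. By Lemma 2.3 and (2.6), $A_n>\beta_n(\delta)$ requires $\sigma=1$. Since

$$1-\operatorname{Var}Z=(2p-1)^2+4E[X(1-X)],\tag{2.9}$$

$\mu$ tends to the fair coin. In particular $h\to0$ and $\theta\sim2\delta$.

*Step 2: the steps modulo 1.* Let $V$ equal $-1$ if $X\le1/4$, $1$ if $X\ge3/4$, and $0$ otherwise. Write

$$Z=V-h+\xi.$$

We claim that $E|\xi|=o(h)$. Eventually $|e^{\theta Z}-1|\ge\theta|Z|/2$, so Lemma 2.2(ii) gives

$$E[|Z|X;Z<0]+E[|Z|(1-X);Z>0]\le2\delta h.\tag{2.10}$$

On $\{V\ne0\}$ we have $|Z|\ge1/4$ and $|\xi|=2\min(X,1-X)$, so this event contributes $O(\delta h)$. On $\{V=0\}$ we have $|\xi|\le|Z|+h$. By (2.10), this event contributes $O(\delta h)+hP\{V=0\}=o(h)$. The claim follows, and it holds under $Q$ as well.

*Step 3: the case $h/\delta^2\to\infty$.* By Step 2, $\psi_\ell\sim2\pi i\ell h$ and $E|e^{2\pi i\ell Z}-1|=O(h)$. So (2.8) holds, and Lemmas 2.3 and 2.4 give $\rho\ge1/2-o(1)$. Therefore

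$$G_n\le A_n\{1-\delta/2+o(\delta)\}.\tag{2.11}$$

Apply Lemma 2.1 with $\phi(x)=x$. By Lemma 2.2(ii),

$$v-u=d_0\ge\delta\{1-(\tfrac23+o(1))\delta h\},\qquad u+v-1=h-(\delta-d_0)\sim h.$$

Also $y_+\to1$ and $1-y_+=(u+v-1)^2/(1-y_-)\sim h^2$. Put $\delta_1=\sqrt{y_-}$, so that $\delta_1\sim\delta$. Then

$$\frac{\delta_1^2}{\delta^2}=\frac{d_0^2}{\delta^2y_+}\ge1-(\tfrac43+o(1))\delta h+(1+o(1))h^2\ge1-(\tfrac49+o(1))\delta^2.\tag{2.12}$$

Thus $\delta-\delta_1\le(\frac29+o(1))\delta^3$, and (2.5) gives

$$\beta_n(\delta_1)\le\beta_n(\delta)\{1+\tfrac29n\delta^4+o(\delta)\}.$$

For $y\le1/2$ we eventually have $1-y/y_+\ge(1-y)^3$. Comparing the densities in (2.3) on this range,

$$A_n\le\Lambda_n(y_-,y_+)\le\beta_{n-2}(\delta_1)+2^{-n/2}.$$

Lyapunov's inequality in (2.3) gives $\beta_{n-2}\le\beta_n^{1-2/n}$. Hence $A_n\le\beta_n(\delta_1)\{1+O(\delta^2)\}$. With (2.11),

$$G_n/\beta_n(\delta)\le1+\tfrac29n\delta^4-\tfrac12\delta+o(\delta).$$

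The right side is eventually less than 1, because $n\delta^3\le8\gamma<9/4$. This is a contradiction.

*Step 4: the case $\kappa:=h/\delta^2\le K$, with $K$ fixed.* By Lemma 2.2(i), $\delta-d=O(\delta^2h)$. So (2.5) gives

$$A_n\le\beta_n(d)\le\beta_n(\delta)\{1+O(h)\}.\tag{2.13}$$

Condition on $S_n=-y$, with $\delta y$ in a fixed compact subset of $(0,\infty)$, and put $T=\delta^2(\tau-n)$. By the invariance principle, the $Q$-law of $T$ approaches that of the passage time to $\delta y$ of Brownian motion with unit drift. These limit laws are tight and have uniformly bounded densities.

By Wald's identity and Step 2, $E_Q\sum_{n<i\le\tau}|\xi_i|=o(\kappa)$. Hence

$$S_\tau\equiv-y-\kappa\{T+o_P(1)\}\pmod1.$$

The event $S_\tau\le c\kappa$ confines $T+o_P(1)$ to a periodic union of intervals of length $c$, with period $1/\kappa\ge1/K$. For a small enough fixed $c$, its probability is eventually at most $1/2$.

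Lemma 2.3 now gives $\rho\ge c'\kappa$ for some $c'>0$. By (2.7) and (2.13),

$$G_n/\beta_n(\delta)\le\{1+O(h)\}\{1-c'h/(2\delta)\}<1$$

eventually. This contradiction proves (a).

(b) Here $h=2\delta/3$, and Lemma 2.2(i) holds with equality. So (2.12) also holds with equality, up to the $o(1)$ terms, and $\delta-\delta_1\sim\frac29\delta^3$.

The density in (2.3) exceeds that for the pair $(y_-,1)$ on $(y_-,y_+)$ and vanishes beyond $y_+$. As $(1-y)^{n/2}$ is decreasing, this and (2.5) give

$$\Lambda_n(y_-,y_+)\ge\beta_n(\delta_1)\ge\beta_n(\delta)\{1+\tfrac29n\delta^4+o(\delta)\}.$$

Since $Z\le1$, the overshoot equals its fractional part. Condition (2.8) holds, so $\rho\to1/2$. In view of (2.7), it remains only to show that $A_n=\Lambda_n\{1-O(\delta^2)\}$.

In the notation of Lemma 2.1, $A_n=E\varphi(\mathcal C)^n$ and $\Lambda_n=E|\varphi(\mathcal C)|^n$. For $|t|\le1$, write $\varphi(t)=e^{L(it)}$, where $L(w)=\log Ee^{\theta Z(1+w)/2}$. For complex $|w|\le1$,

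$$L'''(w)=\theta^3a(1-a)(1-2a),$$

where $a=1/2+O(\delta)$ is the tilted success probability. So $L'''=O(\delta^4)$. As $L(1)=L(-1)=0$, also $L'(0)=O(\delta^4)$. The argument of $\varphi(t)^n$ is thus $O(n\delta^4)=O(\delta)$ for $|t|\le1$. This range contributes $O(\delta^2)\Lambda_n$ to $\Lambda_n-A_n$.

Next, $|\varphi(t)|^2=\varphi(0)^2-2r\sin^2(\theta t/2)$ with $r\to1/2$. Hence $\Lambda_n\ge c\,\varphi(0)^n/(\delta\sqrt n)$, while the range $|t|>1$ contributes at most

$$C\varphi(0)^n\big(e^{-cn\delta^2}+\delta/\sqrt n\big).$$

The last term comes from the peaks at the nonzero multiples of $2\pi/\theta$. This contribution is also $O(\delta^2)\Lambda_n$. **Q.E.D.**

**COROLLARY 2.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $e^{-1/(2\varepsilon)}\le\eta\le1/2$, and let $m$ be the least even integer with $\beta_m(2\varepsilon)<\eta$. Then*
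$$m-1\le N^+(\varepsilon,\eta)\le m.$$

*Proof.* By (2.3), $\beta_n(2\varepsilon)<e^{-2n\varepsilon^2}$, so $m\le\varepsilon^{-3}/4+2$. Since $2\bar\Phi(\sqrt{2/5})>1/2$, (2.6) gives $m\ge\varepsilon^{-2}/10$ for small $\varepsilon$. Theorem 2.2(a) now gives $N^+\le m$. The coin $1/2-\varepsilon$ has $G_{m-2}=\beta_{m-2}(2\varepsilon)\ge\eta$, so $N^+>m-2$. **Q.E.D.**

## 3. THE TWO-SIDED CASE

With two boundaries, the overshoot can be avoided at one of them but not at both. Let $W$ be standard Brownian motion, and put

$$\Psi(z)=P\Big\{\max_{t\le1}|W_t|\ge z\Big\}=4\sum_{j\ge1}(-1)^{j-1}\bar\Phi((2j-1)z),$$

$$\Gamma(z)=2\sum_{j\ge1}(-1)^{j-1}(2j^2-2j+1)\,\bar\Phi((2j-1)z).$$

The proof below shows that $\Gamma>0$.

**THEOREM 3.1.** *Let $\varepsilon\to0$ and $z=2\varepsilon\sqrt n\to z_0\in(0,\infty)$. Then, the supremum being over all laws on $[0,1]$,*
$$\sup_\mu H_n=\Psi(z)-\varepsilon\Gamma(z_0)+o(\varepsilon).\tag{3.1}$$
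*The coins $p=1/2\pm\varepsilon$ attain this expansion. For the fair coin, $\Gamma$ is replaced by $2\Gamma$.*

*Consequently, if $\eta\in(0,1)$ is fixed and $\Psi(w)=\eta$, then*
$$N(\varepsilon,\eta)=\frac{w^2}{4\varepsilon^2}-\frac{w\,\Gamma(w)}{2|\Psi'(w)|}\cdot\frac1\varepsilon+o(1/\varepsilon),\tag{3.2}$$
*whether all laws or only coins are admitted.*

*Proof.* Consider any sequence of laws; we again pass to subsequences freely. Put $D_i=2(X_i-p)$, $\sigma^2=ED^2$ and $T_k=\sum_{i\le k}D_i$. Doob's inequality for the reverse martingale $\bar X_k$ gives

$$H_n\le\sigma^2/(n\delta^2).\tag{3.3}$$

We may therefore assume that $\sigma^2$ is bounded away from zero. Let

$$t_k=\delta^2k/\sigma^2,\qquad x_k=\delta T_k/\sigma^2,\qquad\nu=\inf\{k\ge n:|x_k|\ge t_k\}.$$

Then $H_n=P\{\nu<\infty\}$. Denote the overshoot by $R=|T_\nu|-\delta\nu$.

*Step 1: an expansion.* Following Doob (1949), put

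$$U(t,x)=\sum_{j\ne0}(-1)^{j-1}e^{2jx-2j^2t}.$$

Then $U_t+\frac12U_{xx}=0$ and $U(t,\pm t)=1$. For $|x|<t$, $U$ is the probability that Brownian motion started from $(t,x)$ leaves the wedge $|x|<t$. On $\{t\ge c,\ |x|\le t+1\}$, $U$ and each of its derivatives are $O(e^{2(|x|-t)})$. By Jacobi's identity,

$$g(t):=U_x(t,t)=2\prod_{j\ge1}(1-e^{-4jt})^3>0.$$

This function is bounded and uniformly continuous for $t\ge c$.

On $\{|x_k|<t_k\}$, Taylor's formula bounds the modulus of the conditional mean of $U(t_{k+1},x_{k+1})-U(t_k,x_k)$ by

$$C(\delta^3|ED^3|+\delta^4)\,e^{|x_k|-t_k}.$$

For small $\delta$, $Ee^{|x_k|-t_k}\le2e^{-t_k/3}$, and the sum of these bounds over $k$ is $O(\delta^{-2})$. On $\{\nu=\infty\}$, $U(t_k,x_k)\to0$. Let $f(x)=U(t_n,x)$ for $|x|<t_n$, and $f(x)=1$ otherwise. Optional stopping gives

$$Ef(x_n)=H_n+\delta\sigma^{-2}(J_++J_-)+O(\delta|ED^3|+\delta^2),\tag{3.4}$$

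where

$$J_\pm=E[g(t_\nu)R;\ n<\nu<\infty,\ \pm T_\nu>0]\ge0.$$

By time inversion, $Ef(W_{t_n})=\Psi(z/\sigma)$. The function $1-f$ is continuous, piecewise smooth and compactly supported, so its Fourier transform is $O((1+\omega^2)^{-1})$.

Let $\chi$ be the characteristic function of $D$. Apply Fourier inversion, using the usual expansion of $\chi^n$ for $|\omega|\le c/\delta$. This yields

$$|Ef(x_n)-\Psi(z/\sigma)|\le C(\delta|ED^3|+\delta^2)+C\delta\int_{|s|\ge c}s^{-2}|\chi(s)|^n\,ds.\tag{3.5}$$

In particular, $H_n\le\Psi(z/\sigma)+O(\delta)$. Since $\Psi'<0$, only laws with $1-\sigma^2=O(\delta)$ matter for (3.1).

By (2.9), such laws tend to the fair coin. Then $ED^3\to0$ and $|\chi(s)|\to|\cos s|$, so the integral in (3.5) tends to zero by dominated convergence. Thus

$$H_n=\Psi(z/\sigma)-\delta(J_++J_-)+o(\delta).\tag{3.6}$$

*Step 2: the mean overshoot.* The two exits are first passages over $0$ of the walks with steps $Z^\pm=\pm D-\delta$. These are the walks of Section 2 for $X$ and for $1-X$. We claim that

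$$\text{if }Z^\pm\text{ satisfies (2.8), then }\liminf J_\pm\ge\Gamma(z_0)/2,\tag{3.7}$$

and that $J_\pm\to\Gamma(z_0)/2$ if moreover $Z^\pm\le1$.

Take the upper sign, and fix a small $b>0$. Let $\nu_b$ be the first $k\ge n$ with $x_k\ge t_k-b$. The event $\{\nu_b=n<\nu\}$ has probability $O(b)+o(1)$.

On $\{n<\nu_b<\nu\}$, the walk with steps $Z^+$ is at a distance $y\sim b/\delta$ below zero at time $\nu_b$. From then until its first passage over zero, the likelihood ratio of $P$ to $Q$ is $1-O(b)$. So Lemma 2.4 applies under $P$, up to an error $O(b)$ in variation.

By the invariance principle, with probability tending to 1 as $b\to0$, this passage occurs before $t_k$ has grown by $b$, and it is the exit $\nu$. We may thus replace $g(t_\nu)$ by $g(t_{\nu_b})$ and condition at time $\nu_b$. Let $\delta\to0$ and then $b\to0$. It follows that $J_+$ is asymptotically at least

$$\tfrac12E[g(t_\nu);\ n<\nu<\infty,\ T_\nu>0].$$

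It is asymptotically equal to this if $Z^+\le1$, since then $R<1$.

The last expectation converges to its Brownian counterpart, late exits being controlled by (3.3). To evaluate the limit, note that $-U_t$ solves the same equation as $U$ and equals $g$ on both sides of the wedge. By symmetry, with $t=z_0^2$, the limit is

$$\tfrac12E\big[-U_t(t,W_t);|W_t|<t\big]=\sum_{j\ge1}(-1)^{j-1}2j^2\big\{\bar\Phi((2j-1)z_0)-\bar\Phi((2j+1)z_0)\big\}.$$

This equals $\Gamma(z_0)$. It proves (3.7), and also that $\Gamma>0$.

*Step 3: one of the two walks satisfies (2.8).* Put $m=2p-1$. By (2.9), $m\to0$ and $E\min(X,1-X)=O(\delta)$. Hence

$$E|e^{2\pi i\ell Z^\pm}-1|=O(|m|+\delta),\qquad\psi_\ell^\pm=\pm2\pi i\ell m(1+o(1))+O(\delta).$$

If $|m|/\delta\to\infty$, both walks satisfy (2.8).

Otherwise we may assume that $m=O(\delta)$ and that $\psi_\ell^\pm/\delta\to c_\ell^\pm$ for every $\ell$. A walk satisfies (2.8) if none of its $c_\ell$ vanishes. Since $Z^-=-Z^+-2\delta$,

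$$c_\ell^-=\overline{c_\ell^+}+4\pi i\ell.\tag{3.8}$$

For $|\zeta|=1$ and a positive integer $j$,
$$|1-\zeta^j-j(1-\zeta)|\le j^2\operatorname{Re}(1-\zeta).$$
So $c^\pm_\ell=0$ implies $c^\pm_{j\ell}=0$. If $c_\ell^+=c_{\ell'}^-=0$, then both limits vanish at the index $\ell\ell'$, which contradicts (3.8).

Thus $J_++J_-\ge\Gamma(z_0)/2-o(1)$ in all cases. With (3.6) and $\sigma\le1$, this is the upper bound in (3.1).

*Step 4: the coins.* For $p=1/2-\varepsilon$ we have $\sigma^2=1-\delta^2$ and $Z^+=\pm1$, so $J_+=0$. The other walk has steps $\pm1-2\delta$ and satisfies (2.8), so $J_-\to\Gamma(z_0)/2$. This gives equality in (3.1). The coin $1/2+\varepsilon$ is symmetric.

For the fair coin, both walks have steps $\pm1-\delta$, and $J_++J_-\to\Gamma(z_0)$.

Finally, let $n=w^2/(4\varepsilon^2)-a/\varepsilon+O(1)$ with $a$ fixed. By (3.1),

$$\sup_\mu H_n=\eta+\varepsilon\{2a|\Psi'(w)|/w-\Gamma(w)\}+o(\varepsilon).$$

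As $H_n$ is nonincreasing in $n$, (3.2) follows. **Q.E.D.**

*Remark 3.1.* The coefficient of $1/\varepsilon$ in (3.2) tends to $-1/4$ as $\eta\to0$. For fixed $\eta$ and small $\varepsilon$, the Brownian sample size $w^2/(4\varepsilon^2)$ therefore suffices for every law. The sample size that is exactly right for the fair coin is too small, by about $1/(4\varepsilon)$ when $\eta$ is small.

*Remark 3.2.* By de Finetti's theorem, the upper bounds in Theorems 2.2(a) and 3.1 hold for infinite exchangeable sequences in $[0,1]$, with $p$ replaced by $\lim\bar X_k$.

## 4. THE CASE OF ARBITRARY $n$ AND $\varepsilon$

The proof of Theorem 2.2 gives no numerical value for $\varepsilon_0$, and the remainder in (3.2) is not explicit. The following cruder bound is fully explicit.

**THEOREM 4.1.** *Let $B$ be binomial with parameters $n$ and $p$. For every law on $[0,1]$ with mean $p$ and every integer $j$ with $np<j\le n$,*
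$$P\Big\{\sup_{k\ge n}\bar X_k\ge j/n\Big\}\le2P\{B\ge j\}.\tag{4.1}$$
*Consequently, if $n\varepsilon\ge2$, then*
$$H_n\le4\bar\Phi\big(2\varepsilon\sqrt n-4/\sqrt n\big).\tag{4.2}$$

*Proof.* Realize $B$ as the number of successes in $n$ conditionally independent tosses with success probabilities $X_1,\ldots,X_n$. On the event in (4.1), let $L$ be the last $k\ge n$ with $\bar X_k\ge j/n$.

The event $\{L=k\}$ is symmetric in $X_1,\ldots,X_k$. Given this event and the unordered values $x_1,\ldots,x_k$, the generating function of $B$ is

$$\binom kn^{-1}e_n(1-x_1+x_1s,\ldots,1-x_k+x_ks),$$

where $e_n$ is the elementary symmetric polynomial.

By the Gauss–Lucas theorem, $e_n$ does not vanish when all its arguments lie in the open upper half-plane. So the generating function has only real zeros if all $x_i>0$, and by continuity in general. Conditionally, $B$ is therefore a sum of independent Bernoulli rvs, with mean $n\bar X_k\ge j$.

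Jogdeo and Samuels (1968) proved that if such a sum has an integer mean, then that mean is a median. Lowering the success probabilities until the mean is $j$, we see that $B\ge j$ with conditional probability at least $1/2$. This proves (4.1).

For (4.2), we may assume that $0<p\le1-\varepsilon$. Take $j=\lfloor n(p+\varepsilon)\rfloor$. Zubkov and Serov (2013) proved that, for integers $i$ with $np\le i<n$,

$$P\{B>i\}\le\bar\Phi\big(\sqrt{2nI(i/n,p)}\big),$$

where $I$ is the Kullback–Leibler divergence between coins. Put $i=j-1$ and use $I(x,p)\ge2(x-p)^2$. This gives $G_n\le2\bar\Phi(2\varepsilon\sqrt n-4/\sqrt n)$. The same bound applies to $1-X$. **Q.E.D.**

**EXAMPLE 4.1.** For $\varepsilon=0.01$ and $\eta=0.001$, Chandra and Ghosal (1997) obtain the sample size $38002$ for coins. Inequality (4.2) shows that $30700$ suffices for every law on $[0,1]$. The two terms of (3.2) are about $30289$ and $-23$; their sum is an approximation and not a proved bound.

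*Remark 4.1.* Two questions remain. We have not proved that $G_{m-1}\le\beta_m(2\varepsilon)$ for all laws in the setting of Corollary 2.1, which would give $N^+=m-1$ exactly. Nor have we determined the remainder in (3.2).
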